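\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[top=3cm,left=3cm,right=2.5cm,bottom=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\nn}{\mathbb{N}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\dmu}{\,\mathrm{d}\mu}

\title{A sharp condition on gaps and errors in \\ Kingman's subadditive ergodic theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
On a probability-preserving system, we study subadditivity inequalities in which a gap and an error may depend on the lengths $n$ and $m$ of both blocks. Their size is measured by a function $\gamma(n,m)\geq 1$ that is nondecreasing in each variable and such that $\gamma(n,m)/\min\{n,m\}$ is nonincreasing in the smaller one. Besides an integrable upper bound, we assume the inequality with no gap, or with one short gap and a monotonicity condition, or with all long gaps. In each case, the almost sure ergodic theorem is valid if and only if
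\[
  \sum_{k} \frac{\min\{\gamma(L_k,L_{k+1}),\gamma(L_{k+1},L_k)\}}{L_k}<\infty
\]
for some increasing sequence of integers $(L_k)$. As a consequence, we remove the assumption $\sigma_1=0$ from the gapped ergodic theorem of Raqu\'epas. We also answer a question raised there about sublinear gaps $\sigma_m$ and errors attached to the second block: convergence holds if the integers $m+\sigma_m$ have greatest common divisor~$1$, and can fail otherwise.
\end{abstract}

\section{Introduction}

Throughout, $T$ is a measurable transformation preserving a probability measure $\mu$ on $(X,\mathcal F)$; it need not be invertible or ergodic. The functions $f_n$, $n\in\nn=\{1,2,\dotsc\}$, are measurable with values in $[-\infty,\infty)$, and $f_{n,+}$ denotes the positive part. R.~Raqu\'epas showed in~\cite[Theorem~3.1]{Ra} that Kingman's theorem~\cite{Ki} survives the insertion of a gap between the two blocks. Namely, $\frac1n f_n$ converges almost surely if $f_{n,+}\in L^1$ and
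\begin{equation}\label{eq:left}
  f_{n+\sigma_n+m}\leq f_n+\rho_n+f_m\circ T^{n+\sigma_n},
\end{equation}
where the $\sigma_n=o(n)$ are nonnegative integers with $\sigma_1=0$, and the $\rho_n\in L^1$ are nonnegative and almost surely $o(n)$. We know of no more general gapped theorem. In~\eqref{eq:left}, the first block alone controls the gap and the error. Remark~3.4 of~\cite{Ra} leaves open the mirrored inequality
\begin{equation}\label{eq:right}
  f_{n+\sigma_m+m}\leq f_n+(f_m+\rho_m)\circ T^{n+\sigma_m},
\end{equation}
as well as gapped versions of the condition (AS) of K.~Sch\"urger~\cite{Sc}.

Our main result, Theorem~\ref{thm:main}, lets the gap and the error depend on both blocks. They are measured by a \emph{gauge} $\gamma(n,m)$, that is, a function with the two monotonicity properties stated in the abstract. The theorem says that the gauges for which the ergodic theorem holds are exactly the \emph{admissible} ones, those satisfying the series condition. They include the sublinear bounds in either variable alone, the bounds in $n+m$ of de Bruijn and Erd\H os~\cite{dBE}, and bounds of neither kind, such as $n/(\log\log n)^2+\sqrt m$.

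We deduce in Theorem~\ref{thm:one} that the assumption $\sigma_1=0$ is superfluous for~\eqref{eq:left}. If it is kept, then the other gaps may be random and the other errors need not be integrable. The same theorem settles~\eqref{eq:right}, which turns out to behave differently: convergence is guaranteed along residue classes modulo $\gcd\{m+\sigma_m\}$, and in general not along the full sequence. Theorem~\ref{thm:many} is a gapped theorem of type (AS), and Theorem~\ref{thm:L1} concerns convergence in $L^1$.

Gapped inequalities arise from decoupling conditions for measures on $\mathcal A^\nn$, with $\mathcal A$ a finite alphabet; see~\cite{Pf,CJPS,CDEJR}, and~\cite{BD} for mixing conditions with gaps of de Bruijn--Erd\H os size. Write $\QQ_n$ for the $n$-th marginal of a shift-invariant probability measure $\QQ$. We call $\QQ$ \emph{$\gamma$-upper-decoupled} if the following holds.
\begin{quote}
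There is $C\geq1$ such that, for all $n,m\in\nn$, some integer $0\leq\tau\leq C\gamma(n,m)$ satisfies
\[
  \QQ\{x: x_1^n=a,\ x_{n+\tau+1}^{n+\tau+m}=b\}\leq \mathrm e^{C\gamma(n,m)}\,\QQ_n(a)\,\QQ_m(b)
\]
for all $a\in\mathcal A^n$ and $b\in\mathcal A^m$.
\end{quote}
For $\gamma$ depending only on $n$, the first half of the next statement is in~\cite[\S5]{CDEJR} and~\cite{Ra}. The proof is given at the end of the note.

\begin{corollary}
Let $\gamma$ be a gauge. If $\gamma$ is admissible, $\QQ$ is $\gamma$-upper-decoupled and $\PP$ is a shift-invariant probability measure, then $-\frac1n\log\QQ_n(x_1^n)$ converges in $[0,\infty]$ for $\PP$-almost every $x$, and the specific relative entropy of $\PP$ with respect to $\QQ$ exists in $[0,\infty]$. If $\gamma$ is not admissible, both conclusions fail for some such pair $(\PP,\QQ)$ on $\{0,1\}^\nn$.
\end{corollary}

\section{Gauges and Fekete's lemma}

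A \emph{gauge} is a function $\gamma:\nn^2\to[1,\infty)$ such that
\begin{itemize}
  \item[(G1)] $\gamma$ is nondecreasing in each variable;
  \item[(G2)] for each $m$, both $\gamma(n,m)/n$ and $\gamma(m,n)/n$ are nonincreasing in $n\in\{1,\dotsc,m\}$.
\end{itemize}
For $n\leq m$, we put
\[
  \kappa(n,m):=\frac{\min\{\gamma(n,m),\gamma(m,n)\}}{n},
\]
which is nonincreasing in $n$ and nondecreasing in $m$. The gauge is \emph{admissible} if there are positive integers $L_0<L_1<\dotsb$ with
\begin{equation}\label{eq:adm}
  \sum_{k\geq0}\kappa(L_k,L_{k+1})<\infty.
\end{equation}
In that case $\gamma(n,n)=o(n)$, because $\kappa(n,n)\leq\kappa(L_k,L_{k+1})$ for $L_k\leq n\leq L_{k+1}$.

\begin{example}\label{ex}
(1) Call $\alpha:\nn\to[1,\infty)$ a \emph{modulus} if it is nondecreasing and $\alpha(n)/n$ is nonincreasing with limit~$0$. Then $\alpha(n)$ and $\alpha(m)$ are admissible gauges: take $(L_k)$ sparse. Every nonnegative $o(n)$-sequence $(c_n)$ is bounded by a modulus, namely $\alpha(n)=1+\sup_k c_k\min\{1,n/k\}$.

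(2) If $\phi\geq1$ is nondecreasing, the gauge $\phi(\max\{n,m\})$ is admissible if and only if $\sum_n\phi(n)/n^2<\infty$. For sufficiency, take $L_k=2^k$. For necessity, note that the terms with $L_k<n\leq L_{k+1}$ add up to at most $\phi(L_{k+1})/L_k$. Replacing $\phi$ with $\phi(2\,\cdot)$ covers the bound $\phi(n+m)$.

(3) Let $p>0$, and take $n_0$ so large that the first term of $\gamma(n,m)=n/(\log\log(n+n_0))^p+\sqrt m$ is nondecreasing. This gauge is admissible if and only if $p>1$. For sufficiency, take $L_0=2$ and $L_{k+1}=\lceil L_k^{3/2}\rceil$. Conversely, $\kappa(n,m)\geq c\sqrt m/n$ for some $c>0$, so~\eqref{eq:adm} forces $L_{k+1}\leq L_k^2$ eventually and $\log\log L_k=O(k)$. Since also $\kappa(n,m)\geq(\log\log(n+n_0))^{-p}$, we need $p>1$. This gauge is not dominated by any admissible gauge from (1) or~(2).
\end{example}

All intervals $[a,b)$ below are intervals of integers. We say that \emph{merging} an interval of length $n$ with an adjacent interval of length $m$ on its right \emph{costs} $\gamma(n,m)$. The idea of merging in a well-chosen order is familiar from the work of N.G.~de Bruijn and P.~Erd\H os~\cite{dBE}; see also~\cite[\S2]{FR}. Here the pieces have arbitrary lengths and cannot be permuted.

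\begin{lemma}\label{lem:merge}
Let $\gamma$ be an admissible gauge. There are finite numbers $\eta(L)$, $L\in\nn$, tending to $0$, such that any partition of a finite interval $I$ into intervals of length at least $L$ can be reduced to $\{I\}$ by successive mergers of total cost at most $\eta(L)|I|$.
\end{lemma}

\begin{proof}
We may assume that $L_0=1$. Put $\kappa_k=\kappa(L_k,L_{k+1})$, and say that a partition is \emph{of level $k$} if any two adjacent pieces have total length greater than $L_k$. We claim that one can pass from level $k$ to level $k+1$ at a cost of at most $2\kappa_k|I|$.

Form groups of pieces from left to right. A group starts with the first unused piece, and takes further pieces as long as its total length stays at most $L_{k+1}$. The groups form a partition of level $k+1$. Consider a group of $q\geq2$ pieces, of lengths $\ell_1,\dotsc,\ell_q$, so that $L_k<\ell_i+\ell_{i+1}\leq L_{k+1}$. If $\gamma(L_k,L_{k+1})\leq\gamma(L_{k+1},L_k)$, merge these pieces from right to left. By (G1) and (G2), attaching the $i$-th piece costs at most
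\[
  \gamma(\ell_i+\ell_{i+1},L_{k+1})\leq\kappa_k(\ell_i+\ell_{i+1}).
\]
Otherwise, merge from left to right, and the same bound holds for attaching the $(i+1)$-th piece. Summing over $i$ and over the groups proves the claim.

The given partition is of level $k(L):=\max\{k:L_k\leq L\}$, and a partition of level $k$ has a single piece once $L_k\geq|I|$. Hence $\eta(L)=2\sum_{k\geq k(L)}\kappa_k$ works.
\end{proof}

We can now decide when Fekete's lemma holds for a gauge. For errors $\phi(n+m)$, the sufficiency of $\sum\phi(n)/n^2<\infty$ is due to de Bruijn and Erd\H os, and its necessity is proved by Z.~F\"uredi and I.Z.~Ruzsa in~\cite{FR}; see also J.M.~Hammersley~\cite{Ha}. We borrow from~\cite{FR} the idea of a counterexample in which $F_n/n$ rises slowly and drops freely.

\begin{lemma}\label{lem:fekete}
Let $\gamma$ be a gauge, and consider sequences in $[-\infty,\infty)$ satisfying
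\begin{equation}\label{eq:fekete}
  F_{n+m}\leq F_n+F_m+\gamma(n,m)\qquad(n,m\in\nn).
\end{equation}
If $\gamma$ is admissible, then $F_n/n$ converges in $[-\infty,\infty)$ for every such sequence. If not, there is such a sequence for which $F_n/n$ has no limit and, with $F_0=0$, we have $-3\leq F_{n+1}-F_n\leq-1$ for all $n\geq0$.
\end{lemma}

\begin{proof}
Let $\gamma$ be admissible. Write $N=pn+q$ with $n\leq q<2n$. Lemma~\ref{lem:merge} gives $F_N\leq pF_n+F_q+\eta(n)N$. Thus $\limsup_N F_N/N\leq F_n/n+\eta(n)$ for every $n$, and the limit exists.

Now suppose that $\gamma$ is not admissible. For $0\leq i<j$, let $D(i,j)$ be the minimum of $\sum_{r=1}^q\kappa(2^{i_{r-1}},2^{i_r})$ over all chains $i=i_0<\dots<i_q=j$, and let $D(i,i)=0$. There are $\theta\in(0,1]$ and $i_*\geq0$ such that $\sup_jD(i,j)>\theta$ for all $i\geq i_*$. Indeed, there would otherwise be $j_1<j_2<\dotsb$ with $D(j_k,j_{k+1})\leq2^{-k}$, and concatenating optimal chains would give~\eqref{eq:adm}.

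Define $w:\zz\to[0,\theta]$ to be $0$ below $i_*$, and then in successive runs, the first of which starts at $i_*$. A run starting at $i$ sets $w(j)=\min\{D(i,j),\theta\}$ for $j=i,i+1,\dotsc$ until the value $\theta$ is reached. The next run starts at the following integer. Thus $w$ takes each of the values $0$ and $\theta$ at arbitrarily large integers. Moreover,
\begin{equation}\label{eq:rise}
  w(l)-w(k)\leq\kappa(2^k,2^l)\qquad(0\leq k\leq l).
\end{equation}
This is trivial for $l<i_*$. Otherwise, let $i$ be the start of the run containing $l$. If $i\leq k$, use $D(i,l)\leq D(i,k)+\kappa(2^k,2^l)$. If $i>k$, use $D(i,l)\leq\kappa(2^k,2^l)$.

Let $\psi:[1,\infty)\to[0,\theta]$ be affine between consecutive powers of $2$, with $\psi(2^j)=w(j-2)$, and set
\[
  F_n:=\tfrac1{24}\,n\psi(n)-2n.
\]
Then $F_n/n$ has no limit. The bound on the increments holds because $t\psi(t)$ is $3$-Lipschitz and $\psi(1)=0$. To check~\eqref{eq:fekete}, let $n\leq m$, with $2^i\leq n<2^{i+1}$ and $2^j\leq m<2^{j+1}$, so that $n+m<2^{j+2}$. By~\eqref{eq:rise}, for $i\leq k\leq l\leq j+2$,
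\[
  \psi(2^l)-\psi(2^k)\leq\kappa\big(2^{(i-2)_+},2^j\big)\leq8\kappa(n,m)=:\Gamma.
\]
By interpolation, $\psi(n+m)-\psi(n)\leq\Gamma$. Also, the slope of $\psi$ between $m$ and $n+m$ is at most $\Gamma/2^j\leq2\Gamma/m$. Therefore,
\begin{align*}
  24(F_{n+m}-F_n-F_m)&=n\big(\psi(n+m)-\psi(n)\big)+m\big(\psi(n+m)-\psi(m)\big)\\
  &\leq3n\Gamma=24\min\{\gamma(n,m),\gamma(m,n)\}.
\end{align*}
This gives~\eqref{eq:fekete} for both $(n,m)$ and $(m,n)$.
\end{proof}

\section{Main result}

Error terms in Kingman's theorem were studied by Y.~Derriennic~\cite{De} and K.~Sch\"urger~\cite{Sc}, and gaps by R.~Raqu\'epas~\cite{Ra}. The first two authors also work with moment conditions on the errors. We do not try to recover those, since our control of the errors is pathwise. We write $S_ng=\sum_{j=0}^{n-1}g\circ T^j$. Inequalities between functions are meant almost surely, and invariance is meant up to null sets.

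\begin{theorem}\label{thm:main}
Let $\gamma$ be an admissible gauge, let $g\in L^1$ be nonnegative, and let $G\in\mathcal F$. Suppose that one of the following holds for all $n,m\in\nn$.
\begin{itemize}
  \item[\textup{(I)}] \textup{No gap.} We have $G=X$, $f_1\leq g$ and $f_{n+m}\leq f_n+f_m\circ T^n+\gamma(n,m)$.
  \item[\textup{(II)}] \textup{One short gap.} We have $G=X$, $f_1\leq g$ and $f_{n+1}\leq\min\{g+f_n\circ T,\ f_n+g\circ T^n\}$. Moreover, for almost every $x$, there is an integer $s=s(n,m,x)$ with $0\leq s\leq\gamma(n,m)$ and
  \[
    f_{n+s+m}(x)\leq f_n(x)+f_m(T^{n+s}x)+\gamma(n,m).
  \]
  \item[\textup{(III)}] \textup{All long gaps.} We have $f_n\leq S_ng$ and, for every integer $s\geq\gamma(n,m)$,
  \[
    f_{n+s+m}\leq f_n+(S_sg)\circ T^n+f_m\circ T^{n+s}+\gamma(n,m)\qquad\text{on }G\cap T^{-(n+s)}G.
  \]
\end{itemize}
Then there is a $T$-invariant function $f$, with $f_+\in L^1$, such that
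\[
  \lim_{n\to\infty}\frac{f_n}{n}=f\qquad\text{almost surely on }G.
\]
Conversely, if the gauge $\gamma$ is not admissible, then on a one-point space there is a sequence that satisfies \textup{(I)}, \textup{(II)} and \textup{(III)}, with $g=0$ and $G=X$, and for which $f_n/n$ has no limit.
\end{theorem}

Case (II) is suited to logarithms of marginals. In case (III), the inequality is only required when both blocks start in $G$. This freedom will let us handle random gaps and errors, and recover the theorem of~\cite{Ra}. The proof replaces the process by a monotone one, for which Lemma~\ref{lem:merge} gives an inequality over many slightly shortened blocks. That inequality feeds a covering argument in the manner of Y.~Katznelson and B.~Weiss~\cite{KW} and J.M.~Steele~\cite{St}, whose method is also used in~\cite{Ra}. The only ergodic theorem we use is Birkhoff's.

\begin{proof}
The converse is given by the decreasing sequence of Lemma~\ref{lem:fekete}. So let $\gamma$ be admissible. After discarding a null set, all hypotheses hold along the whole forward orbit of the point $x$, which we mostly omit from the notation.

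\begin{description}
\item[Step 1] We construct the monotone process. In case (I), Lemma~\ref{lem:merge} applied to a partition into singletons gives $f_n\leq S_n(g+\eta(1))$. In case (II), induction gives $f_n\leq S_ng$. Replace $g$ with $g+\eta(1)+1$. Then $f_n\leq S_ng$ in all cases, and in case (III) the term $\gamma(n,m)\leq s$ is absorbed into $S_sg$. For $0\leq a<b$, put
\begin{align*}
  H(a,b)&:=(S_{b-a}g-f_{b-a})\circ T^a\in[0,\infty],\\
  W(a,b)&:=\max\{H(a',b'):a\leq a'<b'\leq b,\ T^{a'}x\in G\},
\end{align*}
with $\max\emptyset=0$. Both are set to $0$ for $b\leq a$. The process $W$ is nonnegative, nondecreasing under inclusion of intervals, and satisfies $W(a+1,b+1)=W(a,b)\circ T$.

In case (I), we have $H(a,c)\geq H(a,b)+H(b,c)-\gamma(b-a,c-b)$ for $a<b<c$. Cutting at most twice gives
\begin{equation}\label{eq:WH}
  H(a,b)\leq W(a,b)\leq H(a,b)+2\gamma(b-a,b-a).
\end{equation}
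In case (II), $H$ is already monotone, so $W=H$. In case (III), for $a<b<b'<c$,
\begin{equation}\label{eq:III}
  H(a,c)\geq H(a,b)+H(b',c)\quad\text{if } T^ax,\,T^{b'}x\in G\text{ and }b'-b\geq\gamma(b-a,c-b').
\end{equation}

\item[Step 2] We prove the following property.
\begin{quote}
(P)\quad For each $\epsilon>0$ there is $L\in\nn$ such that, whenever $0\leq a_0<\dots<a_p$ and $a_i-a_{i-1}\geq L$ for all $i$, there are nonrandom integers $t_i\geq0$ with
\[
  \sum_{i=1}^pt_i\leq\epsilon(a_p-a_0),\qquad
  W(a_0,a_p)\geq\sum_{i=1}^pW(a_{i-1},a_i-t_i)-\epsilon(a_p-a_0).
\]
\end{quote}
In case (I), take $t_i=0$. By Lemma~\ref{lem:merge} and~\eqref{eq:WH}, the inequality holds as soon as $\eta(L)+2\sup_{\ell\geq L}\gamma(\ell,\ell)/\ell\leq\epsilon$.

In the other two cases, we first show that, for $a<b<c$ and $k=\lceil\gamma(b-a,c-b)\rceil$,
\begin{equation}\label{eq:erode}
  W(a,c)\geq W(a,b-k)+W(b,c-k)-k.
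\end{equation}
By monotonicity, we may assume that both values of $W$ on the right are positive. In case (II), apply the hypothesis at $T^ax$ with $n=b-k-a$ and $m=c-b$. For some $0\leq s\leq k$, it gives
\[
  H(a,c-k+s)\geq H(a,b-k)+H(b-k+s,c-k+s)-k.
\]
The interval on the left is contained in $[a,c)$, and the last interval contains $[b,c-k)$, so~\eqref{eq:erode} follows. In case (III), the subintervals realizing $W(a,b-k)$ and $W(b,c-k)$ start in $G$ and are separated by a gap of at least $k$. By (G1), we may apply~\eqref{eq:III} to them, and~\eqref{eq:erode} follows again.

Now suppose that $[a,c)$ is obtained from consecutive pieces $[a_{i-1},a_i)$ by mergers of total cost $C$. We claim that, for each integer $t\geq0$, there are nonrandom integers $t_i\geq0$ with
\[
  \sum_it_i\leq t+4C,\qquad W(a,c-t)\geq\sum_iW(a_{i-1},a_i-t_i)-2C.
\]
We use induction on the number of pieces; for one piece, take $t_1=t$. Let the last merger join $[a,b)$ and $[b,c)$, and let $k=\lceil\gamma(b-a,c-b)\rceil$, which is at most twice its cost. If $t<c-b$, then~\eqref{eq:erode} for $a<b<c-t$, together with (G1) and monotonicity, gives
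\[
  W(a,c-t)\geq W(a,b-k)+W(b,c-t-k)-k.
\]
We then apply the induction hypothesis to the two parts, with $k$ and $t+k$ in place of $t$. If $t\geq c-b$, we apply it with $t-(c-b)$ and $c-b$ instead. This proves the claim. Taking $t=0$ and using Lemma~\ref{lem:merge}, we obtain (P) as soon as $4\eta(L)\leq\epsilon$.

\item[Step 3] Let $h:=\limsup_nW(0,n)/n$. We show that $h$ is invariant and that, almost surely,
\begin{equation}\label{eq:window}
  \lim_{N\to\infty}\frac{W(u_N,v_N)}{N}=h\quad\text{whenever }0\leq u_N\leq v_N\leq N\text{ and }\frac{v_N-u_N}{N}\to1.
\end{equation}
This step uses only (P) and the three properties of $W$ listed after its definition.

Since $W(0,n+1)\geq W(0,n)\circ T$, we have $h\geq h\circ T$. The two sides have the same distribution, so they are equal almost surely. The upper bound in~\eqref{eq:window} follows from monotonicity.

For the lower bound, fix rational numbers $\lambda>0$ and $\delta\in(0,1)$, and take $L$ from (P) with $\epsilon=\delta^2$. For $K\geq L$, let
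\[
  D_K:=\{h>\lambda\}\cap\bigcap_{n=L}^K\{W(0,n)\leq\lambda n\},\qquad\beta_K:=\lim_{N\to\infty}\frac{S_N\one_{D_K}}{N}.
\]
The sets $D_K$ decrease to $\emptyset$ and $\int\beta_K\dmu=\mu(D_K)$, so $\beta_K\downarrow0$ almost surely.

Fix a typical $x$ with $h(x)>\lambda$. Start at the position $a=u_N$, and proceed as follows as long as $a+2K\leq v_N$. If $T^ax\in D_K$, move to $a+1$. Otherwise, choose $n\in\{L,\dotsc,K\}$ with $W(a,a+n)>\lambda n$, record the pair $(a,n)$, and move to $a+n+\lfloor\delta n\rfloor$. Let $(a_0,n_1),\dotsc,(a_{p-1},n_p)$ be the recorded pairs, and put $a_p=v_N$. By construction,
\[
  a_i-a_{i-1}\geq n_i+\lfloor\delta n_i\rfloor\geq L,\qquad(1+\delta)\sum_in_i\geq v_N-u_N-2K-S_N\one_{D_K}.
\]
Apply (P). If $t_i\leq\delta n_i$, then $W(a_{i-1},a_i-t_i)>\lambda n_i$. The remaining indices satisfy $\sum n_i\leq\delta^{-1}\sum t_i\leq\delta N$. Hence
\[
  W(u_N,v_N)\geq\lambda\Big(\sum_in_i-\delta N\Big)-\delta^2N,
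\]
which is also true if no pair was recorded. It follows that
\[
  \liminf_{N\to\infty}\frac{W(u_N,v_N)}{N}\geq\lambda\Big(\frac{1-\beta_K}{1+\delta}-\delta\Big)-\delta^2.
\]
Letting $K\to\infty$, then $\delta\to0$, and then $\lambda\uparrow h(x)$ proves~\eqref{eq:window}.

\item[Step 4] We show that $H(0,N)/N\to h$ almost surely on $G$. This is immediate in case (II), and follows from~\eqref{eq:WH} in case (I). In case (III), we have $H(0,N)\leq W(0,N)$ on $G$, so only a lower bound is needed.

For almost every $x\in G$, the visits to $G$ have a positive limiting frequency. Hence $r_N:=\max\{r<N:T^rx\in G\}$ satisfies $r_N/N\to1$. Let $k_N=\lceil\gamma(N,N)\rceil=o(N)$. If $[a,b)\subseteq[1+k_N,r_N-k_N)$ is nonempty and $T^ax\in G$, two applications of~\eqref{eq:III} give
\[
  H(0,N)\geq H(0,1)+H(a,N)\geq H(a,b)+H(r_N,N)\geq H(a,b).
\]
Thus $H(0,N)\geq W(1+k_N,r_N-k_N)$, and~\eqref{eq:window} applies.
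\end{description}
The theorem follows with $f=\lim_n\frac1nS_ng-h$.
\end{proof}

\begin{remark}
Condition (G2) cannot be dropped. Let $M_k=2^{k^2}$ for $k\geq1$, and let
\[
  \gamma(n,m)=1+\sum_kM_k\one\{\min\{n,m\}\geq M_k,\ n+m\geq kM_k\}.
\]
Then (G1) holds. Since $\gamma(n,m)\leq2M_k$ whenever $\min\{n,m\}<M_{k+1}$, so does~\eqref{eq:adm}, with $L_k=M_{k+1}-1$. Let $T$ add $1$ to each coordinate of $X=\prod_k\zz/(kM_k)\zz$, equipped with the Haar measure. Call $[t,t+M_k)$ a \emph{$k$-mark} if $x_k+t\equiv0$ modulo $kM_k$. Let $-f_n$ be the sum of the $M_k$ over those $k$ for which $[0,n)$ contains a $k$-mark. If two adjacent intervals of lengths $n$ and $m$ both contain a $k$-mark, then $\min\{n,m\}\geq M_k$ and $n+m\geq kM_k$. So (I) holds with $g=0$.

The events that $[0,2M_k)$ contains a $k$-mark are independent, and have probability at least $1/k$. By the Borel--Cantelli lemma, $\liminf_n f_n/n\leq-\frac12$ almost surely. On the other hand, $f_{L_k}/L_k\to0$.
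\end{remark}

We turn to~\eqref{eq:left} and~\eqref{eq:right}, allowing the gaps to be random. Let $\sigma_n:X\to\nn\cup\{0\}$ and $\rho_n:X\to[0,\infty)$ be measurable. Call an index $r$ \emph{regular} if $\sigma_r$ is constant and $\rho_r\in L^1$. If there is a regular index, we put
\[
  d:=\gcd\{r+\sigma_r:r\text{ is regular}\}.
\]

\begin{theorem}\label{thm:one}
Suppose that $f_{n,+}\in L^1$ for all $n$, and that $(\sigma_n+\rho_n)/n\to0$ almost surely. Suppose also that there is a regular index, and that $d$ almost surely divides every $n+\sigma_n$ \textup{(}this is automatic if all indices are regular, or if $d=1$\textup{)}.
\begin{itemize}
  \item[\textup{(i)}] If, for all $n,m\in\nn$ and $s\geq0$,
  \[
    f_{n+s+m}\leq f_n+\rho_n+f_m\circ T^{n+s}\qquad\text{on }\{\sigma_n=s\},
  \]
  then $f_n/n$ converges almost surely to a $T^d$-invariant function.
  \item[\textup{(ii)}] If, for all $n,m\in\nn$ and $s\geq0$,
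  \[
    f_{n+s+m}\leq f_n+(f_m+\rho_m)\circ T^{n+s}\qquad\text{on }\{\sigma_m\circ T^{n+s}=s\},
  \]
  then there is a $T^d$-invariant function $\varphi$ such that, for $0\leq j<d$, we have $f_n/n\to\varphi\circ T^j$ almost surely along $n\equiv j\pmod d$. In particular, $f_n/n$ converges almost surely if every $T^d$-invariant set is $T$-invariant, as is the case when $d=1$.
  \item[\textup{(iii)}] If some $T^d$-invariant set is not $T$-invariant, then there is a sequence $(f_n)$ of bounded functions that satisfies the inequality in \textup{(ii)} and for which $f_n/n$ has no limit on a set of positive measure.
\end{itemize}
\end{theorem}

The theorem of~\cite{Ra} is the case of (i) in which all indices are regular and $\sigma_1=0$.

\begin{proof}
Choose a finite set $R$ of regular indices such that the numbers $r+\sigma_r$, $r\in R$, have greatest common divisor $d$. Let $P$ be the largest of these numbers. There is $C\geq1$ such that every multiple $j\geq C$ of $d$ is a sum of them, with repetitions allowed. Put
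\[
  g=\sum_{q\leq P}f_{q,+}+\sum_{r\in R}\rho_r,
\]
and replace $f_n$ with $f_n-S_ng$. This preserves the inequalities in (i) and (ii), and by Birkhoff's theorem it does not affect the conclusions. Now $f_q\leq0$ for $q\leq P$. Moreover, for $j=r+\sigma_r$ with $r\in R$, and for all $n$,
\begin{equation}\label{eq:fill}
  f_{j+n}\leq f_n\circ T^j\ \text{ in case (i)},\qquad f_{n+j}\leq f_n\ \text{ in case (ii)}.
\end{equation}
By iteration, $f_n\leq0$ for all $n$, and~\eqref{eq:fill} holds for every multiple $j\geq C$ of $d$.

By Egorov's theorem and Example~\ref{ex}(1), there are sets $Y$ of measure arbitrarily close to $1$, each with a modulus $\alpha$ such that $\sigma_n+\rho_n\leq\alpha(n)$ on $Y$ for all $n$. Fix such a pair $(Y,\alpha)$. We shall verify (III), with $0$ in place of $g$, for the transformation $\hat T(x,z)=(Tx,z+1)$ of $X\times\zz/d\zz$, with the uniform measure on the second factor.

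(i) Take $G=Y\times\{0\}$ and $\gamma(n,m)=\alpha(n)+C$, and regard $f_n$ as a function on the product. Let $s\geq\gamma(n,m)$ and $(x,0)\in G\cap\hat T^{-(n+s)}G$. Then $d$ divides $n+s$, so $j=s-\sigma_n(x)$ is a multiple of $d$, and $j\geq C$. By~\eqref{eq:fill},
\[
  f_{n+s+m}(x)\leq f_n(x)+\rho_n(x)+f_{j+m}(T^{n+\sigma_n(x)}x)\leq f_n(x)+\gamma(n,m)+f_m(T^{n+s}x).
\]
By Theorem~\ref{thm:main}, $f_n/n$ converges almost surely on $Y$ to a $T^d$-invariant function. Letting $\mu(Y)\to1$, we find that the limit exists almost surely and is $T^d$-invariant.

(ii) Take $G=Y\times\zz/d\zz$ and $\gamma(n,m)=d\alpha(m)+C+d$. Define $\hat f_n(x,z)=f_{n^*}(x)$, where $n^*$ is the least integer at least $n$ with $z+n^*\equiv0$ modulo $d$. Let $s\geq\gamma(n,m)$, put $k=n+s$, and suppose that $y=T^kx\in Y$. Let $m^*$ be the least integer at least $m$ with $z+k+m^*\equiv0$. Then
\[
  \hat f_{k+m}(x,z)=f_{k+m^*}(x),\qquad\hat f_m(\hat T^k(x,z))=f_{m^*}(y).
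\]
Since $m^*\leq dm$, both $\sigma:=\sigma_{m^*}(y)$ and $\rho_{m^*}(y)$ are at most $d\alpha(m)$. Hence $j=k-\sigma-n^*\geq C$. Also $j\equiv k+m^*-n^*\equiv0$, because $d$ divides $m^*+\sigma$. By~\eqref{eq:fill},
\[
  f_{k+m^*}(x)\leq f_{k-\sigma}(x)+(f_{m^*}+\rho_{m^*})(y)\leq f_{n^*}(x)+f_{m^*}(y)+\gamma(n,m).
\]
So $(\hat f_n)$ satisfies (III). Letting $\mu(Y)\to1$, we find that $\hat f_n/n$ converges almost surely to a $\hat T$-invariant function $\hat f$. Put $\varphi=\hat f(\cdot,0)$. For $n\equiv j$, we have $f_n(x)=\hat f_n(x,-j)$, and $\hat f(x,-j)=\varphi(T^jx)$.

(iii) Let $A$ be such a set, and put $f_n=-n\one_A\circ T^n$. On $\{\sigma_m\circ T^{n+s}=s\}$, the integer $s+m$ is a multiple of $d$. There, both $f_{n+s+m}$ and $f_n+f_m\circ T^{n+s}$ are multiples of $\one_A\circ T^n$, with coefficients $-(n+s+m)$ and $-(n+m)$. So the inequality holds. The sequence $f_n/n$ has no limit almost everywhere on $A\triangle T^{-1}A$.
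\end{proof}

\begin{remark}
Part (iii) already applies to the flip of a two-point space, with $\sigma_m\in\{0,1\}$ chosen so that $m+\sigma_m$ is even. The same space $\{0,1\}$ shows that part (i) needs a regular index. Choose $\sigma_n(x)\in\{0,1\}$ with $T^{n+\sigma_n(x)}x=0$, put $f_n(0)=0$, and let $f_n(1)$ be any negative nonincreasing sequence. The inequality in (i) then holds with $\rho_n=0$, although $f_n(1)/n$ need not converge.
\end{remark}

The next statement is modelled on Sch\"urger's condition (AS). The inequality is postulated for many blocks at once, and each gap may depend on both of its neighbours. For instance, one may take $\sigma(n,m)=\sigma_n+\sigma'_m$ for any two $o(n)$-sequences of nonnegative integers that vanish at~$1$.

\begin{theorem}\label{thm:many}
Let $\sigma:\nn^2\to\nn\cup\{0\}$ satisfy $\sigma(1,1)=0$ and $\sigma(n,1)+\sigma(1,n)=o(n)$. Let $\rho_n:X\to[0,\infty)$ be measurable, with $\rho_n/n\to0$ almost surely, and let $f_{1,+},\rho_1\in L^1$. Suppose that
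\[
  f_{b_p+n_p}\leq\sum_{i=1}^p(f_{n_i}+\rho_{n_i})\circ T^{b_i}
\]
for all $p$ and all $n_1,\dotsc,n_p\in\nn$, where $b_1=0$ and $b_{i+1}=b_i+n_i+\sigma(n_i,n_{i+1})$. Then $f_n/n$ converges almost surely.
\end{theorem}

\begin{proof}
Put $g=f_{1,+}+\rho_1$. Taking all $n_i=1$ gives $f_n\leq S_ng$. By Egorov's theorem, it suffices to prove convergence on a set $G$ on which $\rho_n\leq\alpha(n)$ for all $n$, where $\alpha$ is a modulus with $\alpha(n)\geq1+\sigma(n,1)+\sigma(1,n)$. Define $H$ and $W$ as in Step~1 of the proof of Theorem~\ref{thm:main}.

Let $J_1,\dotsc,J_q$ be intervals starting in $G$, listed from left to right, with a gap of at least $\alpha(|J_i|)+\alpha(|J_{i+1}|)$ between $J_i$ and $J_{i+1}$. Let $J$ be the smallest interval containing them. Inserting the right number of blocks of length $1$ in each gap, we get from the hypothesis that
\begin{equation}\label{eq:many}
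  H(J)\geq\sum_i\big(H(J_i)-\alpha(|J_i|)\big).
\end{equation}
To verify (P), let $k_i=\lceil\alpha(a_i-a_{i-1})\rceil$, so that $\sum_ik_i\leq2(a_p-a_0)\alpha(L)/L$. Remove from $[a_0,a_p)$ all the intervals $[a_{i-1}-2k_i,a_{i-1})$ and $[a_i-2k_i,a_i)$. Each of them ends at a partition point. So what remains of the $i$-th piece has the form $[a_{i-1},a_i-t_i)$, with $\sum_it_i\leq4\sum_ik_i$. Nonempty remainders with indices $i<j$ are separated by a gap of at least $2\max\{k_i,k_j\}\geq k_i+k_j$. Applying~\eqref{eq:many} to the subintervals that realize the positive values of $W$ on the remainders gives
\[
  W(a_0,a_p)\geq\sum_iW(a_{i-1},a_i-t_i)-\sum_ik_i.
\]
Thus (P) holds, and so does~\eqref{eq:window}. Finally, let $k=\lceil\alpha(N)\rceil$. Placing blocks of length $1$ on both sides of a subinterval of $[k,N-k)$ that starts in $G$, we find that $W(k,N-k)-k\leq H(0,N)\leq W(0,N)$ on $G$. Hence $H(0,N)/N$ converges almost surely on $G$.
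\end{proof}

We finish with the integrals. The following extends~\cite[Theorem~3.3]{Ra}, and yields convergence in $L^1$ with no sign condition on the $f_n$.

\begin{theorem}\label{thm:L1}
Assume either the hypotheses of Theorem~\ref{thm:main} with $G=X$, or those of Theorem~\ref{thm:one}\textup{(i)}, or those of Theorem~\ref{thm:one}\textup{(ii)} with $d=1$. In the last two cases, assume also that all indices are regular and that $\int\rho_n\dmu=o(n)$. Then the almost sure limit $f$ of $f_n/n$ satisfies
\[
  \lim_{n\to\infty}\frac1n\int f_n\dmu=\int f\dmu\in[-\infty,\infty).
\]
If $\int f\dmu>-\infty$, then $f_n/n\to f$ in $L^1$.
\end{theorem}

\begin{proof}
The proofs above provide a nonnegative $g\in L^1$ such that $H_n:=S_ng-f_n\geq0$. Let $h=\lim_nH_n/n$. Since $S_ng/n$ converges in $L^1$, Fatou's and Scheff\'e's lemmas reduce the theorem to the inequality $\limsup_n\frac1n\int H_n\dmu\leq\int h\dmu$.

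Put $V_n=W(0,n)$ in the first case and $V_n=H_n$ in the others, so that $V_n\geq H_n$ and $V_n/n\to h$. Fix $\delta\in(0,\frac12)$ and a large $n$. We claim that, for infinitely many $N$, there are a nonrandom set $A$ of nonnegative integers and a function $E\geq0$ with
\[
  V_N+E\geq\sum_{a\in A}V_n\circ T^a,\qquad(1-2\delta)\frac Nn\leq|A|\leq\frac Nn,\qquad\int E\dmu\leq\delta N.
\]
In the first case, apply (P) with $\epsilon=\delta^2$ to $p$ pieces of length $n+\lfloor\delta n\rfloor$. At most $\delta N/n$ of them have $t_i>\delta n$, and we let $A$ consist of the starting points of the others. In the other two cases, take $N=p(n+\sigma_n)+1$ with $p$ large, and use the gapped inequality $p$ times to split off blocks of length $n$. Then $A$ consists of the starting points of these blocks, and $E=\sum_{a\in A}\rho_n\circ T^a$.

For $M>0$, the claim implies that
\[
  \min\Big\{\frac{V_N}{N},M\Big\}+\frac EN\geq\frac nN\sum_{a\in A}\min\Big\{\frac{V_n}{n},M\Big\}\circ T^a.
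\]
Integrate, and let $N\to\infty$ and then $M\to\infty$. This gives $\int h\dmu+\delta\geq\frac{1-2\delta}{n}\int H_n\dmu$ for all large $n$. Since $\delta$ is arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of the Corollary]
If $\gamma$ is admissible, then $f_n(x)=\log\QQ_n(x_1^n)$ satisfies (II), with $g=0$ and the admissible gauge $C\gamma$. Theorems~\ref{thm:main} and~\ref{thm:L1}, with $\mu=\PP$, give the convergence of $f_n/n$ and of its integral. The relative entropy of $\PP_n$ with respect to $\QQ_n$ equals $-\int f_n\,\mathrm d\PP$ minus the Shannon entropy of $\PP_n$. The latter has a finite rate, so the specific relative entropy exists.

If $\gamma$ is not admissible, take $(F_k)_{k\geq0}$ from Lemma~\ref{lem:fekete}, and let $q_k=\mathrm e^{F_k}/Z$ with $Z=\sum_k\mathrm e^{F_k}$. Let $\QQ$ be the stationary renewal measure under which the numbers of $1$'s between successive $0$'s are independent with law $(q_k)_{k\geq0}$. Put $\pi=\QQ_1(0)$ and $\bar q_k=\sum_{j\geq k}q_j$. The word $1^{k_0}01^{k_1}0\dotsm01^{k_r}$ has probability
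\[
  \pi\,\bar q_{k_0}q_{k_1}\dotsm q_{k_{r-1}}\bar q_{k_r}\quad\text{if }r\geq1,\qquad\pi\sum_{j\geq k_0}\bar q_j\quad\text{if }r=0.
\]
Because $q_{k+1}\leq q_k/\mathrm e$, this probability lies between two fixed positive multiples of $\prod_{i=0}^rq_{k_i}$. Concatenating $a\in\{0,1\}^n$ with $b\in\{0,1\}^m$ fuses a final run of length $k\leq n$ with an initial run of length $l\leq m$, and changes no other run. Hence, for a constant $C'$,
\[
  \frac{\QQ_{n+m}(ab)}{\QQ_n(a)\QQ_m(b)}\leq C'\frac{q_{k+l}}{q_kq_l}\leq C'Z\,\mathrm e^{\gamma(n,m)}.
\]
So $\QQ$ is $\gamma$-upper-decoupled, with $\tau=0$. Let $\PP$ be the point mass at $111\dotsm$. Both $-\log\QQ_n(x_1^n)$ and the relative entropy of the $n$-th marginals are then equal to $-F_n+O(1)$, and $F_n/n$ has no limit.
\end{proof}

\end{document}
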